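\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\E{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cco{\overline{\mathrm{co}}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Relaxed Large Economies with Ordinally Identical Agents: Risk Attitudes Alone Can Produce Any Equilibrium Price Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A large economy is relaxed by letting its agents buy lotteries, which they rank by the expectation of some utility function representing their preferences. We show that the choice of these functions can determine the equilibrium prices completely. Take any nonatomic space of agents and any ordered separable Banach space whose positive cone has an interior point. We construct one economy, with a common convex monotone preference relation, a common endowment and a unique normalized positive Walrasian price, in which every nonempty weak$^*$ closed set of normalized positive prices is the set of relaxed equilibrium prices for some choice of utility functions. No other sets occur. Countably many utility functions suffice for each set, and in infinite dimensions some sets require infinitely many. This disproves the equivalence of relaxed and ordinary equilibria asserted by Khan and Sagara (2016), and also their existence theorem with $L^1$ prices. For a convex consumption set and a saturated space of agents, we recover the equivalence under their existence hypotheses by replacing expected utility with an ordinal median criterion.
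\end{abstract}

\tableofcontents

\section{Introduction}
Aumann (1966) showed that a continuum of agents can take the place of convex preferences in the proof that a Walrasian equilibrium exists. Lotteries, as in Prescott and Townsend (1984), are a second source of convexity. Khan and Sagara (2016) bring the two together in infinite-dimensional commodity spaces. Starting from an economy with ordinal preferences, they select a utility function for each agent and rank lotteries by its expectation. They establish that this \emph{relaxed} economy has an equilibrium. They also assert that, on a saturated space of agents, it has the same equilibrium prices as the original economy.

Selecting a utility function amounts to selecting an attitude to risk, and it is known that this can matter. Friedman and Savage (1948) observed that a consumer with a nonconcave utility of wealth accepts some fair gambles. Such gambles are central to the lottery equilibria of Cole and Prescott (1997) and Kehoe, Levine and Prescott (2002), and Garratt and Qin (1996) show that a competitive allocation of indivisible goods need not be a lottery equilibrium allocation. One should therefore not expect an exact equivalence. Still, one might hope to improve the existence theorem by some weaker link between the two economies, at least when all agents have the same convex preferences and the same endowment.

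We show that the equilibrium prices admit no such link. The set of relaxed equilibrium prices is always nonempty and closed (Proposition \ref{closed}). Conversely, on every nonatomic space there is a single economy of identical agents, with a unique Walrasian price, in which \emph{every} nonempty closed set arises from some selection of utility functions (Theorem \ref{main}). If preferences may differ across agents, the Walrasian price set can be prescribed as well. The commodity space is any ordered separable Banach space whose positive cone has an interior point, and prices are positive and normalized throughout.

The closest antecedents are the theorems of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on excess demand. With finitely many commodities, Mas-Colell (1977) realizes every nonempty compact set of strictly positive prices as an equilibrium set. Mantel (1976) obtains arbitrary smooth excess demands from homothetic preferences, and Kirman and Koch (1986) obtain arbitrary excess demands from identical preferences and unequal collinear endowments. In all of this work the preferences are built to fit the target.\footnote{See Sandomirskiy and Ushchev (2024) for the aggregate demands generated by prescribed classes of homothetic preferences with fixed incomes.} Here one preference relation and one endowment are fixed before the target is known, and there may be infinitely many commodities. In exchange, our preferences have kinks and are not strictly convex, and we use countably many types. The last feature cannot be avoided in infinite dimensions (Proposition \ref{types}).

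The construction has four steps.
\begin{itemize}
\item Well above and well below the endowment, preferences are of Leontief type along a curve that makes countably many small detours.
\item A suitable utility function induces an agent to take a fair gamble between a chosen low point of the curve and a point of a chosen high segment.
\item Four such gambles produce an excess demand that depends in an arbitrary smooth way on the price of one bundle. The income effect of one gamble offsets the substitution effects of two others.
\item An identity used by Mantel (1976) and a Fourier expansion assemble these pieces. The detours shrink polynomially and the Fourier coefficients decay faster, so the population required has finite mass.
\end{itemize}

We add two complements. On $\ell^\infty$, an economy whose only Walrasian price is countably additive can have only purely finitely additive relaxed equilibrium prices (Corollary \ref{linf}). On the positive side, when the consumption set is convex, there is a continuous and purely ordinal extension of preferences to lotteries for which the equivalence does hold on saturated spaces (Theorem \ref{median}). It satisfies a weak form of betweenness in place of the independence axiom.

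\section{Preliminaries}
\subsection{Commodities and Prices}
Throughout, $E\neq\{0\}$ is a separable Banach space ordered by a closed, convex, pointed cone $E_+$, and $v$ is a fixed interior point of $E_+$. We write $x\gg y$ when $x-y$ is interior to $E_+$. The price set
$$
S^*=\{p\in E_+^*\mid \ip pv=1\}
$$
carries the weak$^*$ topology, in which it is compact and metrizable. A vector $x$ lies in $E_+$ if and only if $\ip px\ge0$ for all $p\in S^*$. Since $S^*$ is bounded, we may rescale the norm so that $\|p\|\le1$ on $S^*$.

Put $[x]_p=x-\ip px v$. Fix a sequence $g_1,g_2,\dots$ in the unit ball of $E$ with dense linear span, and write $y_l(p)=\ip p{g_l}$.

\begin{dfn}
A \emph{smooth field} is a map $\zeta:S^*\to E$ of the form
\begin{equation}\label{field}
\zeta(p)=\sum_{l=1}^d\alpha_l\bigl(y_1(p),\dots,y_d(p)\bigr)[g_l]_p,\qquad d\in\N,\quad \alpha_l\in C^\infty(\R^d).
\end{equation}
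\end{dfn}

When $E=\R^n$, these are all the maps that are smooth on the closed price simplex and satisfy Walras' law $\ip p{\zeta(p)}=0$.

\subsection{Relaxed Controls and Purification}
Agents form a complete probability space $(T,\Sigma,\mu)$. Let $X\subset E$ be weakly compact, and hence metrizable in the weak topology. A \emph{lottery} is an element of $\Pi(X)$, the space of Borel probability measures on $X$ under weak convergence. Let $\RR(T,X)$ be the set of measurable maps $\lambda:T\to\Pi(X)$. It is compact in the topology generated by the functionals $\lambda\mapsto\iint\varphi(t,x)\lambda(t,dx)d\mu$, where $\varphi$ ranges over the bounded Carath\'eodory functions; see Castaing and Valadier (1977, Chapter V).

The space of agents is \emph{saturated} if the $L^1$-space of each of its subsets of positive measure is nonseparable. Such spaces obey the following \emph{purification principle}. If $M:T\twoheadrightarrow X$ has a measurable graph and $\lambda(t)(M(t))=1$ a.e., then $M$ has an a.e.\ measurable selection $f$ with $\int fd\mu=\iint x\,\lambda(t,dx)d\mu$. See Khan and Sagara (2016, Proposition 2.1), and also Podczeck (2008) and Sun and Yannelis (2008). We need it only for Theorem \ref{median}(iii).

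\subsection{Economies and Their Relaxations}
An economy $\E$ consists of the space of agents, a common consumption set $X$, complete transitive preferences ${\succsim}(t)$ on $X$, and a Bochner integrable endowment $\omega:T\to X$. The following are Assumptions 3.1 and 3.2 of Khan and Sagara (2016).\footnote{All numbering for that paper refers to arXiv:1606.01648.}

\begin{assmp}\label{KS}
\begin{enumerate}[(i)]
\item $X\subset E_+$ is weakly compact.
\item Each ${\succsim}(t)$ is weakly closed, and $\{t\mid x\,{\succsim}(t)\,y\}\in\Sigma$ for all $x,y\in X$.
\item For each $t$, some $x\in X$ satisfies $x\ll\omega(t)$.
\item Every maximal element of ${\succsim}(t)$ in $X$ is $\ge\omega(t)$.
\item Every other element of $X$ is a weak limit of elements that $t$ strictly prefers to it.
\end{enumerate}
\end{assmp}

Let $D(t,p)$ be the set of best bundles for $t$ among those $x\in X$ with $\ip px\le\ip p{\omega(t)}$. A price $p\in S^*$ is \emph{Walrasian} if some measurable $f$ satisfies $f(t)\in D(t,p)$ a.e.\ and $\int fd\mu\le\int\omega d\mu$. We denote the set of Walrasian prices by $\PP(\E)$.

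A \emph{representation} of $\E$ is a Carath\'eodory function $u:T\times X\to\R$ such that $u(t,\cdot)$ represents ${\succsim}(t)$ for every $t$. The \emph{type} of $t$ is the pair $(u(t,\cdot),\omega(t))$. A lottery $P$ is \emph{affordable} for $t$ at $p$ if $\int\ip px dP\le\ip p{\omega(t)}$. The set $D_\RR(t,p)$ consists of the affordable lotteries that maximize $\int u(t,x)dP$. Put
$$
z(\lambda)=\iint x\,\lambda(t,dx)d\mu-\int\omega d\mu,\qquad
\xi_u(p)=\{z(\lambda)\mid\lambda(t)\in D_\RR(t,p)\text{ a.e.}\}.
$$
A pair $(p,\lambda)\in S^*\times\RR(T,X)$ is a \emph{relaxed equilibrium} if $\lambda(t)\in D_\RR(t,p)$ a.e.\ and $z(\lambda)\le0$. We denote the set of relaxed equilibrium prices by $\PP_\RR(\E,u)$.

\section{Equilibrium Prices of Relaxed Large Economies}
\subsection{Arbitrary Price Sets}
We begin with the restrictions that always hold. Nonemptiness is Theorem 3.1(i) of Khan and Sagara (2016), and we include a short proof.

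\begin{prop}\label{closed}
If $\E$ satisfies Assumption \ref{KS}, then $\PP_\RR(\E,u)$ is nonempty and closed for every representation $u$.
\end{prop}

There are no further restrictions, even when $\E$ is known and belongs to the following narrow class.

\begin{assmp}\label{nice}
\begin{enumerate}[(i)]
\item $X$ is convex and norm compact.
\item $\omega(t)=3v$ for every $t$.
\item Each ${\succsim}(t)$ has convex upper contour sets and is monotone: $x\ge y$ implies $x\,{\succsim}(t)\,y$, and $x\gg y$ implies $x\,{\succ}(t)\,y$.
\end{enumerate}
\end{assmp}

\begin{thm}\label{main}
Let $(T,\Sigma,\mu)$ be nonatomic and let $W\subset S^*$ be nonempty and closed. There is an economy $\E$ satisfying Assumptions \ref{KS} and \ref{nice} with the following properties.
\begin{enumerate}[\rm(i)]
\item $\PP(\E)=W$.
\item For every nonempty closed $K\subset S^*$, there is a representation $u$ with countably many types such that $\PP_\RR(\E,u)=K$.
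\item For every smooth field $\zeta$, there are a representation $u$ with countably many types and a constant $c>0$ such that $c\,\zeta(p)$ is the least element of $\xi_u(p)$ for every $p\in S^*$.
\end{enumerate}
If $W$ is convex, and in particular if it is a single price, all agents can be given the same preference relation. If $E=\R^n$, one can take $X=[0,6v]$.
\end{thm}

In (iii), $c\,\zeta(p)$ is the only element of $\xi_u(p)$ when $p$ is strictly positive, since any other element exceeds it by a positive vector of value zero. The proof of (ii) shows that each price in $K$ supports a relaxed equilibrium in which markets clear exactly and every lottery has two outcomes.

\begin{rem}
Khan and Sagara (2016, Proposition 3.1) state that
\begin{equation}\label{exact}
P\text{ is a best affordable lottery for $t$ at $p$}\iff P(D(t,p))=1.
\end{equation}
Their Proposition 3.2, which rests on the same argument, implies that $\PP(\E)=\PP_\RR(\E,u)$ on saturated spaces. Taking $K$ disjoint from $W$ refutes both inclusions whenever $\dim E\ge2$. The gap lies in their inequality (A.1), which treats every bundle outside $D(t,p)$ as inferior to the demanded ones. An unaffordable bundle may be superior, and an affordable lottery may give it positive probability.
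\end{rem}

\subsection{The Number of Types}
By an $m$-\emph{ellipsoid} we mean an injective affine image of the Euclidean unit ball of $\R^m$. Its \emph{boundary} is the image of the unit sphere.

\begin{prop}\label{types}
Let $\E$ satisfy Assumption \ref{KS} and let $u$ be a representation with at most $m$ types. If $\PP_\RR(\E,u)$ contains the boundary of an $m$-ellipsoid, then it contains its center. Consequently, if $E$ is infinite-dimensional, some nonempty closed $K\subset S^*$ is not the relaxed equilibrium price set of any such economy with finitely many types.
\end{prop}

\subsection{Equilibrium Prices on $\ell^\infty$}
Khan and Sagara (2016, Theorem 3.3) assert that, under the weak$^*$ version of Assumption \ref{KS}, an economy on $L^\infty$ has a relaxed equilibrium with a positive price in $L^1$. They assert the same of Walrasian equilibria when the space of agents is saturated. Both statements fail on $\ell^\infty$. In the next result, prices are positive functionals on $\ell^\infty$ that take the value one at $(1,1,\dots)$.

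\begin{cor}\label{linf}
Let $(T,\Sigma,\mu)$ be nonatomic and let $p^*$ be a price in $\ell^1$. There is an economy of identical agents on $\ell^\infty$, satisfying Assumption \ref{nice} and the weak$^*$ version of Assumption \ref{KS}, whose only Walrasian price is $p^*$, and whose relaxed equilibrium prices under some representation are exactly the purely finitely additive ones. There is another such economy whose Walrasian prices are exactly the purely finitely additive ones.
\end{cor}

It is known from Back (1988) that general consumption sets can obstruct the countably additive prices of Bewley (1972). The point of the first assertion is that the choice of utility functions alone can destroy countable additivity.

\subsection{An Ordinal Relaxation}
We now ask what can be retained of \eqref{exact}. It is not enough to select the representation with care. The reason is the classical obstruction to concavifiability due to de Finetti and Fenchel; see Kannai (1977).

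\begin{prop}\label{fenchel}
There is an economy of identical agents on $\R^2$, satisfying Assumptions \ref{KS} and \ref{nice}, with the following property. For every representation and every agent, there is a price in $S^*$ at which some affordable lottery has higher expected utility than every affordable bundle.
\end{prop}

We therefore give up expected utility. Suppose that $X$ is convex, and let $u$ be a representation. For $r\in[-1,1]$, with $r^+=\max\{r,0\}$, put
$$
\ell(t,x,r)=\min_{y\in X}u\bigl(t,(1-r^+)x+r^+y\bigr).
$$
This is the utility of $x$ after the fraction $r^+$ of it has been replaced in the worst possible way. Draw $x$ from $P$ and, independently, $r$ uniformly from $[-1,1]$. Define $U(t,P)$ to be the \emph{median} of $\ell(t,x,r)$.

\begin{thm}\label{median}
Let $\E$ satisfy Assumption \ref{KS}, with $X$ convex.
\begin{enumerate}[\rm(i)]
\item The median is unique, $U$ is a Carath\'eodory function on $T\times\Pi(X)$, and $U(t,\delta_x)=u(t,x)$. The ranking of lotteries by $U(t,\cdot)$ does not depend on the representation $u$. Its upper and lower contour sets are convex.
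\item For this ranking, \eqref{exact} holds for every $t\in T$ and $p\in S^*$.
\item For this ranking, every Walrasian price is a relaxed equilibrium price. The converse holds whenever $(T,\Sigma,\mu)$ is saturated.
\end{enumerate}
\end{thm}

Convexity of both contour sets is a weak form of the betweenness axiom of Dekel (1986). The use of quantiles as an ordinal criterion goes back to Manski (1988). The perturbation $\ell$ is what makes the criterion continuous and makes fair gambles unattractive.

Convexity of $X$ cannot simply be dropped. The following example is of a kind familiar from economies with indivisibilities; see Broome (1972).

\begin{exmp}
Let $X\subset\R^2$ be the union of the segments joining $(3,3)$ to $(0,0)$, $(2,0)$ and $(0,2)$. Give every agent the endowment $(1,1)$ and the utility $3x_1^2+2x_2^2$. Assumption \ref{KS} holds. If $p_1\le p_2$, then $(2,0)$ is affordable and has utility $12$, whereas affordable points on the other two segments have utility at most $8$. Every demanded bundle therefore has $x_1\ge2$. If $p_1>p_2$, then the segment from $(2,0)$ is unaffordable, while $(0,2)$ is affordable and beats every affordable point on the diagonal. Every demanded bundle then has $x_2\ge2$. Hence $\PP(\E)=\emptyset$ on every space of agents.

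The same argument applies to $X=\{(0,0),(1,1),(2,0),(0,2)\}$. Thus Theorems 3.1(ii) and 3.2(ii) of Khan and Sagara (2016) do not hold as stated. The example has no bearing on existence theorems that assume convex consumption sets, such as that of Jang and Lee (2020).
\end{exmp}

\section{Concluding Summary}
Nonemptiness and closedness are the only general restrictions on the equilibrium prices of a relaxed large economy. This remains so when the original economy is known and consists of identical agents with convex monotone preferences. Relaxation by expected utility thus describes a new economy, whose risk attitudes are part of its data. Relaxation by the median criterion adds no data, and it preserves the Walrasian prices when the consumption set is convex and the space of agents is saturated. Our construction relies on kinked indifference surfaces, and we have not determined whether Theorem \ref{main} has a counterpart for smooth, strictly convex preferences.

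\appendix
\section{Appendix 1: Proof of Theorem \ref{main}}
In this appendix we describe a bundle $x$ by its net trade $z=x-3v$. A bundle or a lottery is then affordable when its expected cost is at most zero.

\subsection{The Curve and the Preferences}
For $k\in\Z^d\setminus\{0\}$, put $|k|=\sum_l|k_l|$ and $g^k=|k|^{-1}\sum_lk_lg_l$. A \emph{detour} is a triple $(d,i,k)$ with $1\le i\le d$ and $k\in\Z^d\setminus\{0\}$. We attach to it
$$
g=g^k,\qquad h=g_i,\qquad\varepsilon=c_d|k|^{-d-1}.
$$
Since $\sum_k|k|^{-d-1}<\infty$ for each $d$, we can choose the constants $c_d>0$ so that the numbers $\varepsilon$ sum to $1/42$ over all detours.

Partition $[1,2)$ into intervals, one of length $42\varepsilon$ for each detour, and divide each interval into seven equal legs. Let $\eta$ be affine on each leg, with the successive values
\begin{equation}\label{legs}
0,\quad\varepsilon h,\quad\varepsilon(h+g),\quad-\varepsilon h,\quad\varepsilon(-h+g),\quad\varepsilon g,\quad-\varepsilon g,\quad0
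\end{equation}
at the endpoints of the legs. Set $\eta(s-3)=\eta(s)$ for $s\in[1,2)$, and $\eta=0$ elsewhere on $[-3,3]$. Each leg has length $6\varepsilon$, and each step in \eqref{legs} has norm at most $3\varepsilon$. Hence $\eta$ is $\frac12$-Lipschitz. Define
$$
\gamma(s)=sv+\eta(s),\qquad s\in[-3,3].
$$
For every $p\in S^*$, the function $\ip p{\gamma(s)}$ is strictly increasing in $s$, and it equals $s$ at the integers. Fix a norm compact convex set $Z$ with
$$
\gamma([-3,3])\subset Z\subset[-3v,3v],
$$
and put $X=3v+Z$. The closed convex hull of the curve is one such set. If $E=\R^n$, then $[-3v,3v]$ is another.

A \emph{chain} is a family $(Q_s)_{s\in[-3,3]}$ of nonempty compact convex subsets of $Z$, with $Q_s=\{\gamma(s)\}$ for $|s|\ge1$, such that
$$
e(p,s)=\min_{z\in Q_s}\ip pz
$$
is continuous on $S^*\times[-3,3]$ and strictly increasing in $s$. A chain defines a preference relation on $Z$ through the index
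$$
\sigma(z)=\max\{s\mid z\in Q_s+E_+\}.
$$

\begin{lem}\label{chain}
An economy with endowments $3v$, whose preferences are given by one chain on each cell of a countable measurable partition of $T$, satisfies Assumptions \ref{KS} and \ref{nice}. Given a chain, let $s(p)$ solve $e(p,s)=0$. Every minimizer of $p$ on $Q_{s(p)}$ is demanded at $p$, and every demanded net trade is $\ge$ such a minimizer.
\end{lem}

\begin{proof}
By separation, $z\in Q_s+E_+$ if and only if $\ip pz\ge e(p,s)$ for all $p\in S^*$. Hence $\sigma$ is well defined, and
\begin{equation}\label{index}
\sigma(z)=\min_{p\in S^*}e(p,\cdot)^{-1}(\ip pz),\qquad\ip pz\ge e(p,\sigma(z)).
\end{equation}
Here $(p,s)\mapsto(p,e(p,s))$ is a continuous bijection of $S^*\times[-3,3]$ onto itself, so it is a homeomorphism. It follows that $\sigma$ is continuous, quasiconcave and monotone. The weak and norm topologies agree on $Z$.

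Condition (iii) of Assumption \ref{KS} holds because $0\in X$. Condition (iv) holds because $\sigma(z)=3$ only for $z=3v$. If $\sigma(z)=s<3$ and $0<r\le1$, then $(1-r)z+3rv$ costs more than $e(p,s)$ at every $p$, so its index exceeds $s$. This gives (v).

By \eqref{index}, an affordable $z$ has $\sigma(z)\le s(p)$. The demanded net trades are therefore the affordable points of $Z\cap(Q_{s(p)}+E_+)$, and the last assertion follows.
\end{proof}

\subsection{Gambling Plans}
A \emph{plan} is a triple $\tau=(a,I,F)$, where $a\in[-2,-1]$, the set $I\subset[1,2]$ is a compact interval or a point, and $F:I\to[1,5/4]$ is continuous and strictly increasing. We require that, for every $p\in S^*$, the maximum
$$
\theta(p)=\max_{s\in I}\frac{F(s)}{\ip p{\gamma(s)-\gamma(a)}}
$$
be attained at a unique point $b(p)$. The function $\theta$ is continuous and positive. Put $w(p)=-\ip p{\gamma(a)}\in[1,2]$. Exactly one lottery on $\{\gamma(a),\gamma(b(p))\}$ has expected cost zero at $p$. We call it the \emph{fair lottery}. Its mean is
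\begin{equation}\label{ztau}
z_\tau(p)=\gamma(a)+w(p)\,\frac{\gamma(b(p))-\gamma(a)}{\ip p{\gamma(b(p))-\gamma(a)}}.
\end{equation}

The next two lemmas implement a plan, first through a risk attitude and then through an ordinal preference.

\begin{lem}\label{cardinal}
For every chain and every plan $\tau$, there is a continuous strictly increasing $G:[-3,3]\to\R$ with the following property. Under the utility $G\circ\sigma$, at every $p\in S^*$, the fair lottery is optimal and every optimal lottery has mean $\ge z_\tau(p)$.
\end{lem}

\begin{proof}
The function
$$
\Phi(s)=\min_{p\in S^*}\theta(p)\bigl(e(p,s)-e(p,a)\bigr)
$$
is continuous and strictly increasing, with $\Phi(a)=0$ and $\Phi\ge F$ on $I$. Extend $F$ to a continuous strictly increasing function on $[-3,3]$ with $F(a)=0$. Put
$$
N=\{a\}\cup I,\qquad H=\min\{F,\Phi\},\qquad G(s)=H(s)-\tfrac12\operatorname{dist}\bigl(H(s),H(N)\bigr).
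$$
Then $G$ is continuous and strictly increasing, $G=F$ on $N$, and $G<\Phi$ off $N$. For $z\in Z$ and $s=\sigma(z)$ we obtain
\begin{equation}\label{support}
G(s)\le\theta(p)\bigl(e(p,s)-e(p,a)\bigr)\le\theta(p)\bigl(\ip pz+w(p)\bigr).
\end{equation}
The first inequality is strict unless $s\in\{a,b(p)\}$. Both are equalities at $z=\gamma(a)$ and at $z=\gamma(b(p))$. Thus no affordable lottery yields more than $\theta(p)w(p)$, and the fair lottery attains this bound.

An optimal lottery must have expected cost zero and must give equality throughout \eqref{support} almost surely. Hence, almost surely, $\sigma(z)\in\{a,b(p)\}$ and $\ip pz=\ip p{\gamma(\sigma(z))}$. The image of this lottery under $z\mapsto\gamma(\sigma(z))$ is therefore the fair lottery. Since $z\ge\gamma(\sigma(z))$ for these $z$, its mean is $\ge z_\tau(p)$.
\end{proof}

\begin{lem}\label{ordinal}
For every plan $\tau$, there is a chain for which $\frac14z_\tau(p)$ is the least demanded net trade, without lotteries, at every $p\in S^*$.
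\end{lem}

\begin{proof}
Let $L=\cco\{(\gamma(s)-\gamma(a))/F(s)\mid s\in I\}$. Every point of $L$ is the barycenter of a probability measure on the compact set that generates $L$. So $p$ has a unique minimizer on $L$, given by $s=b(p)$, and the minimum is $1/\theta(p)$. Put
$$
Q_s=\tfrac14\bigl(\gamma(a)+(s+\tfrac12)L\bigr),\qquad|s|\le\tfrac12.
$$
Since $F\ge1$, these sets lie in $\frac14\cco\gamma([-2,2])\subset Z$. The function
$$
e(p,s)=\tfrac14\bigl(-w(p)+(s+\tfrac12)/\theta(p)\bigr)
$$
is strictly increasing in $s$, with values in $[-\frac12,\frac12]$. Affine interpolation from $Q_{\pm1/2}$ to $Q_{\pm1}=\{\pm v\}$ therefore completes a chain. Because $w\theta\le\frac54w/(1+w)<1$, we have $s(p)=w(p)\theta(p)-\frac12$. The unique minimizer of $p$ on $Q_{s(p)}$ is $\frac14z_\tau(p)$, and Lemma \ref{chain} applies.
\end{proof}

\subsection{The Excess Demands of Plans}
For $f\in C^1[-2,2]$, write $\|f\|=\max\{\sup|f|,\sup|f'|\}$.

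\begin{lem}\label{four}
Fix a detour with data $g,h,\varepsilon$. Let $f_0,f_1\in C^1[-2,2]$ and put $M=80\varepsilon^{-3}(\|f_0\|+\|f_1\|)$. There are plans $\tau_1,\dots,\tau_4$ such that, for all $p\in S^*$,
$$
M\sum_{j=1}^4z_{\tau_j}(p)=\bigl\{f_0(\ip pg)+\ip ph f_1(\ip pg)\bigr\}[g]_p.
$$
\end{lem}

\begin{proof}
We may assume $M>0$. Write $y=\ip pg\in[-1,1]$, and recall that $\varepsilon\le1/42$. We compute \eqref{ztau} by means of the identities $z_\tau(p)=[z_\tau(p)]_p$ and $[v]_p=0$. When $I$ is a point, we take $F=1$.

\emph{Step 1: two plans without substitution.} Choose $a=-A\in[-2,-1]$ with $\eta(a)=\varepsilon g$, and take $I=\{1\}$. The fair lottery gives $\gamma(a)$ the probability
$$
\phi(y)=\frac1{1+A-\varepsilon y},
$$
so $z_\tau(p)=\varepsilon\phi(y)[g]_p$. We regard $\phi$ as a function on $[-3,3]$, where
\begin{equation}\label{phi}
0<\phi<1,\qquad\varepsilon/10\le\phi'=\varepsilon\phi^2\le3\varepsilon/10.
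\end{equation}
Next choose $b$ on the last leg of the detour with $\eta(b)=-\varepsilon\phi(3)g$, and take $a=b-3$ and $I=\{b\}$. Since $\gamma(b)-\gamma(a)=3v$, this plan has $z_\tau(p)=-\varepsilon\phi(3)[g]_p$.

\emph{Step 2: two plans with substitution.} Fix a sign. Let $I=[b,b+6\varepsilon]$ be the leg on which $\eta$ runs from $\pm\varepsilon h$ to $\pm\varepsilon h+\varepsilon g$. Put $a=b-3$ and $A_\pm=-a\in[1,2]$. Parametrize $I$ by $s=b+6\varepsilon r$ with $r\in[0,1]$. Then $\gamma(s)-\gamma(a)=3v+r\varepsilon(6v+g)$, and this vector costs
$$
c(r,y)=3+r\varepsilon(6+y).
$$
Let $\psi\in C^1[-2,2]$ satisfy
\begin{equation}\label{psi}
0<\psi\le\varepsilon,\qquad\psi'+\varepsilon\psi^2<0,
\end{equation}
and put $\rho=3\psi/(1-\varepsilon(6+y)\psi)$. Then $0<\rho<1$, and direct computation gives
$$
\frac{\rho(y)}{c(\rho(y),y)}=\psi(y),\qquad
\rho'=\frac{3(\psi'+\varepsilon\psi^2)}{(1-\varepsilon(6+y)\psi)^2}<0.
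$$
Define
$$
\vartheta(y)=\kappa\exp\Bigl(-\varepsilon\int_0^y\psi\Bigr),\qquad
F(r)=\min_{|y|\le2}\vartheta(y)c(r,y),
$$
with $\kappa>0$ chosen so that $F(0)=1$. The function $F$ is continuous and strictly increasing, and $F(1)\le1+8\varepsilon/3<5/4$. The derivative
$$
\frac{\partial}{\partial y}\log\bigl(\vartheta(y)c(r,y)\bigr)=\varepsilon\Bigl(\frac r{c(r,y)}-\psi(y)\Bigr)
$$
has the sign of $r-\rho(y)$. Since $\rho$ is strictly decreasing, a point $y\in[-1,1]$ attains the minimum defining $F(r)$ if and only if $r=\rho(y)$. In other words, $F(r)/c(r,y)\le\vartheta(y)$, with equality exactly at $r=\rho(y)$. So we have a plan, and \eqref{ztau} becomes
$$
z_\tau(p)=\pm\varepsilon[h]_p+\varepsilon\bigl(A_\pm\mp\varepsilon\ip ph\bigr)\psi(y)[g]_p.
$$

\emph{Step 3: cancellation.} Put $\tilde f_0=f_0/(M\varepsilon)$ and $\tilde f_1=f_1/(M\varepsilon^2)$, so that $\|\tilde f_0\|+\|\tilde f_1\|\le\varepsilon/80$. Set
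$$
\psi_0=\frac{\phi(3)-\phi}{A_++A_-},\qquad
\psi_\pm=\psi_0+\frac{\tilde f_0\mp A_\mp\tilde f_1}{A_++A_-}.
$$
By \eqref{phi}, on $[-2,2]$ we have $\varepsilon/40\le\psi_0\le3\varepsilon/4$ and $\psi_0'\le-\varepsilon/40$. Also $\|\psi_\pm-\psi_0\|\le\varepsilon/80$. Hence $0<\psi_\pm\le\varepsilon$ and $\psi_\pm'\le-\varepsilon/80<-\varepsilon^3$, which gives \eqref{psi}. Use $\psi_+$ and $\psi_-$ in Step 2, with the corresponding signs. The means of the four plans add up to
$$
\varepsilon\bigl\{\phi-\phi(3)+A_+\psi_++A_-\psi_-+\varepsilon\ip ph(\psi_--\psi_+)\bigr\}[g]_p
=\varepsilon\bigl\{\tilde f_0+\varepsilon\ip ph\tilde f_1\bigr\}[g]_p,
$$
where the functions are evaluated at $y$. Multiplying by $M$ completes the proof.
\end{proof}

Call a map $S^*\to E$ \emph{attainable} if it equals $\sum_nm_nz_{\tau_n}$ for countably many plans, with $m_n\ge0$ and $\sum_nm_n=1$. Such a series converges absolutely because $z_\tau(p)\in Z$. Countable convex combinations of attainable maps are attainable. The zero map is attainable, through the plan with $a=-2$ and $I=\{1\}$.

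\begin{lem}\label{smooth}
Every smooth field has an attainable positive multiple.
\end{lem}

\begin{proof}
Let $\zeta$ be as in \eqref{field}, and now write $y=(y_1,\dots,y_d)$. Put $H_0=\sum_ly_l\alpha_l$ and $H_i=-\alpha_i$ for $1\le i\le d$. Then
$$
\alpha_l=\partial_lH_0+\sum_{i=1}^dy_i\,\partial_lH_i.
$$
This is the decomposition of Mantel (1976), written in normalized prices. Modify $H_0,\dots,H_d$ outside a neighborhood of $[-1,1]^d$ so that they are smooth and $2\pi$-periodic in each variable. Their Fourier coefficients $\hat H_i(k)$ decay faster than every power of $|k|$. Since $k\cdot y(p)=|k|\ip p{g^k}$, termwise differentiation gives
$$
\sum_{l=1}^d\partial_lH_i(y(p))[g_l]_p=\sum_{k\ne0}f_{ik}(\ip p{g^k})[g^k]_p,\qquad
f_{ik}(r)=\operatorname{Re}\bigl(\mathrm i|k|\hat H_i(k)\exp(\mathrm i|k|r)\bigr).
$$
Therefore
$$
\zeta(p)=\sum_{i=1}^d\sum_{k\ne0}\bigl\{d^{-1}f_{0k}(\ip p{g^k})+\ip p{g_i}f_{ik}(\ip p{g^k})\bigr\}[g^k]_p.
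$$
Apply Lemma \ref{four} to the term $(i,k)$, using the detour $(d,i,k)$. As $\|f_{ik}\|\le|k|^2|\hat H_i(k)|$, each of the four plans receives a weight of at most
$$
80\,c_d^{-3}|k|^{3d+5}\bigl(|\hat H_0(k)|+|\hat H_i(k)|\bigr).
$$
These weights have a finite sum. If it is positive, divide by it. Otherwise $\zeta=0$.
\end{proof}

\begin{lem}\label{sets}
For every nonempty closed $K\subset S^*$, there is an attainable $\zeta$ with $\zeta(p)=0$ for $p\in K$ and $\zeta(p)\not\le0$ for $p\notin K$.
\end{lem}

\begin{proof}
We use the standard device of a field that points toward a fixed $q\in K$ and is damped to zero on $K$; compare Mas-Colell (1977). Write $y^d=(y_1,\dots,y_d)$. Choose $\beta_d\in C^\infty(\R^d)$ that is nonnegative and vanishes exactly on the compact set $y^d(K)$. The smooth field
$$
\zeta_d(p)=\beta_d(y^d(p))\sum_{l=1}^d\bigl(y_l(q)-y_l(p)\bigr)[g_l]_p
$$
vanishes on $K$. Moreover,
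$$
\ip q{\zeta_d(p)}=\beta_d(y^d(p))\sum_{l=1}^d\bigl(y_l(q)-y_l(p)\bigr)^2\ge0,
$$
with strict inequality when $y^d(p)\notin y^d(K)$. If $p\notin K$, the compact sets $\{q'\in K\mid y^d(q')=y^d(p)\}$ decrease to the empty set, so one of them is empty. By Lemma \ref{smooth}, choose $\kappa_d>0$ such that $\kappa_d\zeta_d$ is attainable. Then $\zeta=\sum_{d\ge1}2^{-d}\kappa_d\zeta_d$ is attainable and vanishes on $K$, and $\ip q{\zeta(p)}>0$ for $p\notin K$.
\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem \ref{main}]
(i): Let $\sum_nm_nz_{\tau_n}$ be the map that Lemma \ref{sets} provides for $W$. By nonatomicity, partition $T$ into sets $T_n$ with $\mu(T_n)=m_n$. Give the agents in $T_n$ the chain that Lemma \ref{ordinal} provides for $\tau_n$. By Lemma \ref{chain}, the economy satisfies both assumptions. Its least aggregate excess demand at $p$ is $\frac14\sum_nm_nz_{\tau_n}(p)$. Hence $\PP(\E)=W$.

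If $W$ is convex, we use a single chain instead. For each $p\in S^*\setminus W$, separation and the subtraction of a multiple of $v$ give an $x\in E$ with $\ip px<0\le\ip qx$ for all $q\in W$. Since $S^*$ is second countable, countably many such vectors $x_1,x_2,\dots$ serve for all $p\notin W$. Scale them so that $\|x_n\|\le2^{-n}$. Put $C=\cco\{0,x_1,x_2,\dots\}$, a compact subset of $[-v,v]$, and choose $Z$ to contain $C$. The sets
$$
Q_s=sv+(1-|s|)C,\qquad|s|\le1,
$$
define a chain, because $e(p,s)=s+(1-|s|)e(p,0)$ and $-\frac12\le e(p,0)\le0$. Give it to all agents, so that the partition has the single cell $T$. If $p\in W$, then $e(p,0)=0$ and the zero net trade is demanded. If $p\notin W$, then $s(p)>0$. For $q\in W$, every net trade $z$ demanded at $p$ then satisfies $\ip qz\ge e(q,s(p))>0$, so demand is not feasible. Again $\PP(\E)=W$.

(ii) and (iii): The economy is now fixed. Let $\zeta'=\sum_jm_j'z_{\tau_j'}$ be any attainable map. Divide each cell $T_n$ into sets $T_{nj}$ of measure $\mu(T_n)m_j'$. On $T_{nj}$, use the utility that Lemma \ref{cardinal} provides for the chain of $T_n$ and the plan $\tau_j'$. This defines a representation $u$ with countably many types. For every $p$, the least element of $\xi_u(p)$ is $\zeta'(p)$. Lemma \ref{smooth} now gives (iii). Since $p\in\PP_\RR(\E,u)$ if and only if $\zeta'(p)\le0$, Lemma \ref{sets} gives (ii).
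\end{proof}

\section{Appendix 2: The Remaining Proofs}
\subsection{Proof of Proposition \ref{closed}}
We use the enlarged demand sets of Podczeck (1997) and Khan and Sagara (2016). Dividing $u(t,\cdot)$ by $1+\max_X|u(t,\cdot)|$, we may assume $|u|\le1$. Let $V(t,p)$ be the largest expected utility of an affordable lottery. By the measurable maximum theorem, $V(\cdot,p)$ is measurable and $D_\RR(\cdot,p)$ has a measurable selection. By Assumption \ref{KS}(iii), $V(t,p)$ is also the supremum over lotteries that cost strictly less than $\omega(t)$. Hence $V(t,\cdot)$ is lower semicontinuous. Put
$$
\Gamma=\Bigl\{(p,\lambda)\in S^*\times\RR(T,X)\Bigm|\int u(t,x)\lambda(t,dx)\ge V(t,p)\text{ a.e.}\Bigr\}.
$$
The defining inequality holds a.e.\ if and only if it holds after integration over every $A\in\Sigma$. By Fatou's lemma, $p\mapsto\int_AV(t,p)d\mu$ is lower semicontinuous. So $\Gamma$ is closed, and hence compact.

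A lottery with expected utility at least $V(t,p)$ costs at least $\ip p{\omega(t)}$. If it is concentrated on maximal elements of ${\succsim}(t)$, this follows from Assumption \ref{KS}(iv). Otherwise, were it cheaper, mixing in a little of a maximal element would give an affordable lottery with utility above $V(t,p)$. Thus, if $(p,\lambda)\in\Gamma$ and $z(\lambda)\le0$, almost every budget constraint holds with equality. We conclude that
\begin{equation}\label{char}
(p,\lambda)\text{ is a relaxed equilibrium}\iff(p,\lambda)\in\Gamma\text{ and }z(\lambda)\le0.
\end{equation}
Each function $\lambda\mapsto\ip q{z(\lambda)}$ is continuous. So the relaxed equilibria form a compact set, whose projection $\PP_\RR(\E,u)$ is closed.

For nonemptiness, take $q_1,\dots,q_n\in S^*$. For $\alpha$ in the unit simplex of $\R^n$, put $p_\alpha=\sum_i\alpha_iq_i$. The multifunction
$$
\alpha\mapsto\bigl\{(\ip{q_i}{z(\lambda)})_{i\le n}\bigm|(p_\alpha,\lambda)\in\Gamma,\ \ip{p_\alpha}{z(\lambda)}\le0\bigr\}
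$$
has a compact graph and nonempty convex values. The finite-dimensional Gale--Nikaido lemma yields $(p,\lambda)\in\Gamma$ with $\ip{q_i}{z(\lambda)}\le0$ for all $i$. By the finite intersection property, some $(p,\lambda)\in\Gamma$ has $z(\lambda)\le0$. \qed

\subsection{Proof of Proposition \ref{types}}
Let $V_1,\dots,V_m$ be the functions $V(t,\cdot)$ of the types, with repetitions if necessary. On a finite-dimensional set of prices, the cost of a lottery is jointly continuous in the price and the lottery. So each $V_i$ is upper semicontinuous on such a set, and hence continuous there.

By the Borsuk--Ulam theorem, the boundary of the ellipsoid contains antipodal points $p$ and $q$ with $V_i(p)=V_i(q)$ for all $i<m$. Label them so that $V_m(q)\le V_m(p)$. A lottery that is affordable at the center $\bar p=(p+q)/2$ is affordable at $p$ or at $q$. Hence $V_i(\bar p)\le V_i(p)$ for all $i$. If $(p,\lambda)$ is a relaxed equilibrium, then so is $(\bar p,\lambda)$, by \eqref{char}.

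If $E$ is infinite-dimensional, then so is $S^*$. Choose $x\in E$ such that the range of $p\mapsto\ip px$ on $S^*$ is a nondegenerate interval $[r_\infty,r_0]$. Take $r_0>r_1>r_2>\cdots$ with limit $r_\infty$. For $m\ge1$, the slice $\{p\in S^*\mid\ip px=r_m\}$ is convex and infinite-dimensional, so it contains an $m$-ellipsoid. Let $K$ be the union of the boundaries of these ellipsoids and the slice at $r_\infty$. This set is closed and contains none of the centers. \qed

\subsection{Proof of Corollary \ref{linf}}
Apply Theorem \ref{main} to the space $E\subset\ell^\infty$ of convergent sequences, with $v=(1,1,\dots)$. Then $S^*$ is the set of probability measures on $\N\cup\{\infty\}$. Regard the resulting economy as an economy on $\ell^\infty$. Since $X$ is norm compact, its norm and weak$^*$ topologies coincide. Hence the assumptions carry over, and Gelfand integrals of $X$-valued maps and of barycenters of lotteries are Bochner integrals.

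A price $\pi$ on $\ell^\infty$ therefore matters only through its restriction to $E$. This restriction is $\delta_\infty$ if and only if $\pi$ is purely finitely additive. It is $p^*$ if and only if $\pi=p^*$. For the first assertion, take $W=\{p^*\}$ and $K=\{\delta_\infty\}$. For the second, take $W=\{\delta_\infty\}$. \qed

\subsection{Proof of Proposition \ref{fenchel}}
Let $v=(1,1)$, $g=(1,-1)$ and $Z=[-3v,3v]$. Put
$$
Q_s=\tfrac14\operatorname{co}\{g+sv,\,2(g+sv)\},\qquad|s|\le\tfrac12.
$$
With $y=\ip pg\in[-1,1]$, we have $e(p,s)=\frac14\min\{s+y,2(s+y)\}\in(-1,1)$. Affine interpolation to $\{\pm v\}$ completes a chain, which we give to all agents. Any utility for it has the form $G\circ\sigma$ with $G$ strictly increasing.

Let $\delta>0$ and $s\pm\delta\in[-\frac12,\frac12]$, and take the price with $y=-s$. The best affordable index is $s$. The indices $s+\delta$ and $s-\delta$ can be reached at the costs $\delta/4$ and $-\delta/2$. So a lottery that gives them the probabilities $\frac23$ and $\frac13$ is affordable. If no such lottery were an improvement, we would always have
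$$
G(s+\delta)-G(s)\le\tfrac12\bigl(G(s)-G(s-\delta)\bigr).
$$
Take $\delta=1/(2n)$, iterate $n$ times and sum over the increments. This gives $G(\frac12)-G(0)\le2^{-n}\bigl(G(0)-G(-\frac12)\bigr)$ for every $n$, a contradiction. \qed

\subsection{Proof of Theorem \ref{median}}
We suppress $t$ where possible.

(i): The function $\ell$ is continuous on $X\times[-1,1]$. It is nonincreasing in $r$, because the sets $(1-r^+)x+r^+X$ increase with $r$. It equals $u(x)$ for $r\le0$, and it equals $\min_Xu$ for $r=1$. The support of its distribution is therefore the interval $[\min_Xu,\max_{\operatorname{supp}P}u]$. A distribution whose support is an interval has a unique median. Consequently
\begin{equation}\label{med}
U(P)\ge c\iff\Pr(\ell\ge c)\ge\tfrac12,\qquad
U(P)\le c\iff\Pr(\ell\le c)\ge\tfrac12.
\end{equation}
Both probabilities are affine and upper semicontinuous in $P$. So both contour sets are convex and closed, and $U$ is continuous in $P$. Both probabilities are also measurable in $t$, and hence so is $U$.

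If $u=c$ almost surely under $P$, then \eqref{med} gives $U(P)=c$. In particular, $U(\delta_x)=u(x)$. Minima and medians commute with continuous strictly increasing transformations, so the ranking does not depend on the representation.

(ii): Put $w=\ip p{\omega(t)}$ and $w_0=\min_{x\in X}\ip px$. Then $w_0<w$ by Assumption \ref{KS}(iii). Let $c$ be the utility of the bundles in $D(t,p)$, and put $Y=\{x\in X\mid u(x)\ge c\}$. By Assumption \ref{KS}(iv) and (v), every bundle in $Y$ costs at least $w$.

If $P(D(t,p))=1$, then $P$ is affordable and $U(P)=c$. It therefore suffices to show that every affordable $P$ with $U(P)\ge c$ is concentrated on $D(t,p)$. For $x\in Y$, let
$$
\rho(x)=\max\{r\in[0,1]\mid\ell(x,r)\ge c\},
$$
which is upper semicontinuous in $x$. We have $\Pr(\ell\ge c)=\frac12\int_Y(1+\rho)dP$, so \eqref{med} gives
\begin{equation}\label{margin}
\int_Y\rho\,dP\ge P(X\setminus Y).
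\end{equation}
Mix $x\in Y$ with a cheapest bundle, giving the latter the weight $\rho(x)$. The result lies in $Y$, so $(1-\rho(x))\ip px+\rho(x)w_0\ge w$. Hence $\rho(x)<1$ and
$$
\ip px-w\ge(w-w_0)\frac{\rho(x)}{1-\rho(x)}.
$$
Outside $Y$ we have $\ip px-w\ge-(w-w_0)$. Affordability and \eqref{margin} now imply
$$
0\ge\int_X\frac{\ip px-w}{w-w_0}\,dP\ge\int_Y\frac\rho{1-\rho}\,dP-P(X\setminus Y)\ge\int_Y\frac{\rho^2}{1-\rho}\,dP.
$$
Thus $\rho=0$ almost surely on $Y$, and \eqref{margin} gives $P(Y)=1$. Every bundle in $Y$ costs at least $w$, while the expected cost is at most $w$. So the cost equals $w$ almost surely, and $P(D(t,p))=1$.

(iii): If $f$ is a Walrasian allocation at $p$, then (ii) shows that $(p,\delta_{f(\cdot)})$ is a relaxed equilibrium for $U$. Conversely, if $(p,\lambda)$ is a relaxed equilibrium for $U$, then $\lambda(t)(D(t,p))=1$ a.e. The graph of $D(\cdot,p)$ is measurable by the measurable maximum theorem. On a saturated space, the purification principle gives a selection $f$ of $D(\cdot,p)$ with $\int fd\mu-\int\omega d\mu=z(\lambda)\le0$. Hence $p$ is Walrasian. \qed

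\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aumann, R. J. (1966). Existence of competitive equilibria in markets with a continuum of traders. \emph{Econometrica} 34, 1--17.
\item Back, K. (1988). Structure of consumption sets and existence of equilibria in infinite-dimensional spaces. \emph{J. Math. Econom.} 17, 89--99.
\item Bewley, T. F. (1972). Existence of equilibria in economies with infinitely many commodities. \emph{J. Econom. Theory} 4, 514--540.
\item Broome, J. (1972). Approximate equilibrium in economies with indivisible commodities. \emph{J. Econom. Theory} 5, 224--249.
\item Castaing, C. and M. Valadier (1977). \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Math. 580, Springer.
\item Cole, H. L. and E. C. Prescott (1997). Valuation equilibrium with clubs. \emph{J. Econom. Theory} 74, 19--39.
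\item Debreu, G. (1974). Excess demand functions. \emph{J. Math. Econom.} 1, 15--21.
\item Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. \emph{J. Econom. Theory} 40, 304--318.
\item Friedman, M. and L. J. Savage (1948). The utility analysis of choices involving risk. \emph{J. Polit. Economy} 56, 279--304.
\item Garratt, R. and C.-Z. Qin (1996). Cores and competitive equilibria with indivisibilities and lotteries. \emph{J. Econom. Theory} 68, 531--543.
\item Jang, H. S. and S. Lee (2020). Equilibria in a large production economy with an infinite dimensional commodity space and price dependent preferences. arXiv:1904.07444.
\item Kannai, Y. (1977). Concavifiability and constructions of concave utility functions. \emph{J. Math. Econom.} 4, 1--56.
\item Kehoe, T. J., D. K. Levine and E. C. Prescott (2002). Lotteries, sunspots, and incentive constraints. \emph{J. Econom. Theory} 107, 39--69.
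\item Khan, M. A. and N. Sagara (2016). Relaxed large economies with infinite-dimensional commodity spaces: The existence of Walrasian equilibria. arXiv:1606.01648.
\item Kirman, A. P. and K.-J. Koch (1986). Market excess demand in exchange economies with identical preferences and collinear endowments. \emph{Rev. Econom. Stud.} 53, 457--463.
\item Manski, C. F. (1988). Ordinal utility models of decision making under uncertainty. \emph{Theory and Decision} 25, 79--104.
\item Mantel, R. R. (1974). On the characterization of aggregate excess demand. \emph{J. Econom. Theory} 7, 348--353.
\item Mantel, R. R. (1976). Homothetic preferences and community excess demand functions. \emph{J. Econom. Theory} 12, 197--201.
\item Mas-Colell, A. (1977). On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.} 4, 117--126.
\item Podczeck, K. (1997). Markets with infinitely many commodities and a continuum of agents with non-convex preferences. \emph{Econom. Theory} 9, 385--426.
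\item Podczeck, K. (2008). On the convexity and compactness of the integral of a Banach space valued correspondence. \emph{J. Math. Econom.} 44, 836--852.
\item Prescott, E. C. and R. M. Townsend (1984). General competitive analysis in an economy with private information. \emph{Internat. Econom. Rev.} 25, 1--20.
\item Sandomirskiy, F. and P. Ushchev (2024). The geometry of consumer preference aggregation. arXiv:2405.06108.
\item Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{J. Econom. Theory} 6, 345--354.
\item Sun, Y. and N. C. Yannelis (2008). Saturation and the integration of Banach valued correspondences. \emph{J. Math. Econom.} 44, 861--865.
\end{list}

\end{document}
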